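# Learning Closed Signal Flow Graphs from Counterexamples Alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that a closed signal flow graph with $n$ registers over $\mathbb Q$, or over any fixed finitely generated field of characteristic zero, can be learned without membership queries from polynomially many adversarial counterexamples. The bound depends neither on the positions of the counterexamples nor on the multipliers of the graph. It concerns queries, not running time, and hypotheses may be much larger than the target. No bound in terms of $n$ exists over $\mathbb R$, or for weighted automata over $\mathbb Q$ on two letters.

## 1 Introduction

A *signal flow graph* is a circuit that adds, copies, scales and delays signals from a field. A *closed* one (cSFG) has no input and a single output. It emits a stream satisfying a linear recurrence, and so has the behaviour of a weighted automaton on one letter.

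Piotrovskaya, Lobski and Zanasi (2024) ask how to infer such a graph from its behaviour. Their learner, like the Berlekamp–Massey algorithm (Massey, 1969), chooses which outputs to inspect. It avoids counterexamples, because these may be arbitrarily long, and their length enters the bounds for general weighted automata (Beimel et al., 2000).

We consider the opposite situation, in which the learner has no control over its observations. It proposes a graph, and an adversary reveals one output that the proposal gets wrong. Linear algebra no longer suffices: an output at time $t$ imposes an equation of degree about $t$ on the multipliers, and $t$ is unbounded. We prove that the number of observations needed is nevertheless polynomial in the number of registers.

**Theorem 1.** *Let $k$ be a finitely generated field of characteristic zero. There is a learner that identifies the stream of any cSFG over $k$ with $n$ registers using no membership queries and $O(n^{18})$ equivalence queries, whichever counterexamples it receives. The constant depends only on $k$. The hypotheses are cSFGs, possibly with far more than $n$ registers. For $k=\mathbb Q$, their outputs are computable from the counterexamples received.*

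In particular, linear recurrence sequences of order $n$ over $\mathbb Q$ can be predicted at adversarially chosen indices with polynomially many mistakes, in the sense of Littlestone (1988).

We know of no earlier polynomial bound. Counting solutions by degree gives bounds that grow with the logarithm of the largest index, as in the sample bounds of DasGupta and Sontag (1996) for linear filters. Bounds on the number of zeros of a linear recurrence (Schmidt, 1999; Amoroso and Viada, 2011) remove this dependence, but they are at least exponential in $n$. Our proof does not count zeros. It learns the $p$-adic sizes of the characteristic roots for a large prime $p$, and then uses a bound in the spirit of Khovanskii (1991) and Lenstra (1999) to count the remaining possibilities.

Rojas (2004) states sharper bounds for sparse $p$-adic systems, which would shorten our argument. We do not use them, because the proof in the arXiv version bounds the roots of a given valuation by a mixed volume, and this requires a genericity hypothesis. For example, the system $x+y=1$, $x+(1+p)y=1+p^2$ has the root $(1-p,p)$, yet both initial forms at the valuation $(0,1)$ are $x-1$, so the mixed volume is zero. We prove the bound we need in Theorem 5.

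## 2 Preliminaries

### 2.1 Rational Streams and Queries

The streams computed by cSFGs are exactly the *rational* streams, those satisfying a linear recurrence (Rutten, 2008). With $n$ registers, the state evolves by an $n\times n$ matrix. Its Jordan form gives

$$\sigma_t=\sum_{j=1}^n c_j\,t^{h_j}\alpha_j^t\qquad(t\ge n),\tag{1}$$

where $0\le h_j<n$, $c_j\in\bar k$, and each $\alpha_j\neq0$ has degree at most $n$ over $k$. By the Skolem–Mahler–Lech theorem, the set of positions where two rational streams agree is eventually periodic.

An *equivalence query* submits a cSFG. The oracle accepts if it computes the hidden stream $\sigma$. Otherwise it returns an *example* $(t,\sigma_t)$ at which the graph is wrong.

### 2.2 Valued Fields

A *ground field* is a complete algebraically closed extension $F$ of $\mathbb C_p$, with a real valuation $v$ such that $v(p)=1$ and the value group $v(F)$ is countable. Tildes denote reduction to the residue field. Fix elements $\tau_1,\tau_2,\dots$ of a ground field $F_*$ whose residues are algebraically independent over $\bar{\mathbb F}_p$. We use five standard facts.

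**(F1) Continuity of roots.** Let $V$ be irreducible of dimension $e$, and let $f:V\to\mathbb A^e$. If $\xi$ is isolated in its fibre, then $f$ is open at $\xi$ in the valuation topology. Hence finitely many isolated points of a fibre persist in nearby fibres. In a general nearby fibre, they are étale points of $f$ and avoid any given proper closed subset.

**(F2) Lifting.** Let $V$ be a closed irreducible subvariety of dimension $e$ of an affine space or torus over $\mathbb C_p$. The reduction $\tilde V$ of its integral points is empty or of pure dimension $e$. Let $\chi:V\to\mathbb A^e$ have integral coefficients, with $\tilde\chi$ dominant on $\tilde V$. Then $V$ has an integral $F_*$-point, generic over $\mathbb C_p$, at which $\chi=(\tau_1,\dots,\tau_e)$.

To see the last assertion, lift a suitable generic point of $\tilde V$ to a point $\xi$ over a valued extension (Gubler, 2013, Proposition 4.14). The field $\mathbb C_p(\chi(\xi))$ carries the Gauss valuation, and $\xi$ is algebraic over it. So $\mathbb C_p(\xi)$ embeds in $F_*$ as required.

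**(F3) Tropicalisation** (Gubler, 2013; Maclagan and Sturmfels, 2015). Let $Y\subseteq\mathbb G_m^M$ be closed and irreducible of dimension $d$ over $\mathbb C_p$. The valuation vectors of its points over valued extensions form a finite rational polyhedral complex $\operatorname{Trop}Y$ of pure dimension $d$. For rational $w\in\operatorname{Trop}Y$, the reduction $Y_w$ of $p^{-w}Y$ has pure dimension $d$. Its tropicalisation, for the trivial valuation, is the star of $\operatorname{Trop}Y$ at $w$. For either valuation, tropicalisation preserves dimension and commutes with products and monomial maps.

**(F4) Curves** (Baker, Payne and Rabinoff, 2013). Let $f\ne0$ be a rational function on a smooth projective curve $X$ over $F$. Then $v(f)$ is piecewise affine on the Berkovich space $X^{\rm an}$.

- At a point of type 2, the slopes of $v(f)$ are the orders of the rescaled reduction $\tilde f$ on the residue curve. They sum to zero, and the negative ones sum to $-\deg\tilde f$. All but finitely many directions are open discs.
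- A short segment in any direction, or around a point of type 3, is the skeleton of an annulus. There $f$ is a Laurent series in a coordinate $u$, and the slope is the exponent of its dominant term.
- On an affinoid without poles of $f$, the number of zeros is minus the sum of the outward slopes.
- A path that keeps following negative slopes ends at a pole, at infinite distance.

**(F5) Tame covers** (Berkovich, 1993, §6.3). A connected finite étale cover of degree $e<p$ of a circle $\{v(P)=\text{const}\}$ is obtained by adjoining an $e$th root of $P$. Here the Galois closure has degree dividing $e!$, so it is tame.

## 3 The Learning Algorithm

For now, assume that $n\ge2$ is known. Put

$$d=2n,\quad N=d(d+1)^2,\quad L=(2N^{2N})^N,\quad K=(3NL)^{N+1},\quad H=2K.$$

Thus $\log K=O(n^9\log n)$. Let $k$ have degree $\delta$ over a purely transcendental extension of $\mathbb Q$, and let $p$ be the least prime greater than $8NK$ and $n\delta$. We embed $k$ in an extension of $\mathbb Q_p$ of degree at most $\delta$, and regard $\bar k$ as a subfield of $\mathbb C_p$.

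Each root in (1) can be written as

$$\alpha_j=p^{\nu_j}\beta_jx_j,\qquad \nu_j\in\mathbb Z,\quad v(x_j-1)\ge2,\tag{2}$$

with $\beta_j$ in an explicit list of $p^{O(n\delta)}$ algebraic numbers. Indeed, $\mathbb Q_p(\alpha_j)$ is tamely ramified. It is generated by the $(p^f-1)$th roots of unity and a uniformiser $\pi$ with $\pi^e/p$ one of these roots, where $ef\le n\delta$. Write $\alpha_j=p^{\nu_j}\pi^i\varepsilon$ with $0\le i<e$ and $\varepsilon$ a unit, and truncate the Teichmüller expansion of $\varepsilon$ after $2e$ digits.

The learner can afford to guess $h_j$ and $\beta_j$, but the integers $\nu_j$ are unbounded. Write $\theta=(x,c)\in\mathbb A^d$ for the other unknowns. Let $U$ and $U'$ be the regions where all $v(x_j-1)$ are at least $1$ and at least $2$, respectively.

**Definition 2 (Basic function, progression).** A *basic function* on $\mathbb A^d$ has the form $\ell(x,c)+\sum_jb_jc_jx_j^t$, where $\ell$ is affine, the $b_j$ are constants and $t\in\mathbb N$. For $\omega\in\mathbb Q^d$, the *progression* of $\omega$ is the finite set $\{a\cdot\omega: a\in\mathbb Z^d,\ \|a\|_\infty\le H\}$.

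**Definition 3 (Exceptional number).** Consider a finite list of triples $(t_i,f_i,g_i)$, with $t_i\in\mathbb N$ and $f_i,g_i$ basic over $\mathbb C_p$. A number $\kappa\in\mathbb Q$ is *exceptional* if, for some $\theta\in U'(\mathbb C_p)$, no single progression contains all the $t_i$ satisfying

$$f_i(\theta)g_i(\theta)\ne0,\qquad v(f_i(\theta))-v(g_i(\theta))=\kappa t_i.\tag{3}$$

Proposition 10 will show that there are few exceptional numbers. The learner therefore has two ways to make progress. If the indices satisfying (3) lie in a progression, they obey equations of bounded degree. If they do not, they confine $\kappa$ to a short list.

**Strategies.** Fix a horizon $D$. A *strategy* reads at most $D$ examples and holds a rational stream at every stage. It is determined by finite *advice*, which includes guesses for $h_j$ and $\beta_j$. It maintains:

- a partition of $\{0,\dots,n\}$ into *blocks*, initially singletons, together with the differences $\nu_j-\nu_{j'}$ inside each block, where $\nu_0=0$;
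- an irreducible variety $V\subseteq\mathbb A^d$, initially the whole space;
- a list of *open* progressions, each with an irreducible variety in $\mathbb A^{n+2nd}$, initially the whole space.

For a block $b$, let $\nu_b$ be $\nu_j$ for the least $j\in b$. Let $b_0$ be the block containing $0$. The strategy knows the basic functions

$$\Phi_{b,t}=\sum_{j\in b,\ j\ge1}t^{h_j}\,(p^{\nu_j-\nu_b}\beta_j)^t\,c_jx_j^t.$$

For an example $(t,y)$, put $G_{b_0}=\Phi_{b_0,t}-y$, and put $G_b=\Phi_{b,t}$ for the other blocks.

The coordinates attached to a progression are $c_j,\mu_{jl},\mu'_{jl}$, for $j\le n$ and $l\le d$. For each integer $t\ge n$ in it, fix a representation $t=a\cdot\omega$ and set

$$\Pi_t=\sum_jc_jt^{h_j}\prod_l\mu_{jl}^{a_l},$$

reading $\mu_{jl}^{-1}$ as $\mu'_{jl}$. This polynomial has degree at most $1+dH$.

To form its stream, the strategy picks a $\bar k$-point of each of its varieties. At $t<n$, it outputs the value previously seen there, or $0$. At $t\ge n$, it evaluates $\Pi_t$ for the first open progression containing $t$. If there is none, it evaluates $\Phi_{b_0,t}$ at its point of $V$. Finally, it applies a fixed $k$-linear projection $\bar k\to k$ that is the identity on $k$. Before projection, this stream differs from an exponential polynomial over $\bar k$ in finitely many positions. It therefore satisfies a recurrence over $k$, and so does its projection.

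On an example $(t,y)$ with $t\ge n$, the strategy applies the first applicable rule.

1. **Merge.** The advice may name this example, two blocks $b,b'$, and a position in the increasing list of exceptional numbers for the triples $(t_i,G_b,G_{b'})$. These triples come from the examples with $t_i\ge n$ since the last merge, including the current one. The strategy takes the chosen number as $\nu_{b'}-\nu_b$ and merges the blocks. It resets $V$ and discards all progressions.
2. **Pivot.** The advice may name this example and one or more pairs of blocks, each with a vector $a\in\mathbb Z^d$, $\|a\|_\infty\le H$. For each pair, the strategy records the equation $a\cdot\omega=t$. It solves the equations recorded for that pair since the last merge, and opens the progression of one solution.
3. **Cut.** If its stream was wrong at $t$, the strategy intersects the variety it used with $\{\Pi_t=y\}$ or $\{G_{b_0}=0\}$, as appropriate. It keeps the irreducible component named by the advice. For $V$, the advice chooses only among components meeting $U$.

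We allow at most $n$ merges and $(n+1)^3d$ recorded equations. If an instruction cannot be carried out, the strategy holds the zero stream from then on.

The learner combines all strategies by weighted majority (Littlestone and Warmuth, 1994).

> **Algorithm 1.**
> 1. Give every strategy weight $1$.
> 2. Form the stream whose value at each $t$ has the greatest total weight, breaking ties in favour of the earliest strategy.
> 3. Submit a cSFG for this stream, and stop if it is accepted.
> 4. On the counterexample $(t,y)$, halve the weight of every strategy that was wrong at $t$. Pass $(t,y)$ to all strategies and return to step 2.

The stream in step 2 is rational. Which strategy it copies at $t$ depends only on the pattern of equalities among finitely many rational streams, and that pattern is eventually periodic.

### 3.1 Correctness

**Proposition 4.** *For every cSFG over $k$ with at most $n$ registers, and every sequence of $D$ examples of its stream, some strategy is wrong on only $O(n^6)$ of them.*

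*Proof.* We choose the advice with knowledge of the whole sequence. Take the true $h_j$ and $\beta_j$, and let $\theta\in U'$ be the true point. Indices $t<n$ cause at most $n$ errors, and we ignore them from now on.

As long as the recorded differences are correct, (1) and (2) give

$$\sum_bp^{\nu_bt}G_b(\theta)=0$$

for each example. Either every $G_b(\theta)$ vanishes, or two nonzero summands have equal valuation. In the second case, (3) holds for some $G_b,G_{b'}$ with $\kappa=\nu_{b'}-\nu_b$. Call the example a *tie* for that pair.

Schedule a merge at the first example where the ties for some pair, since the last merge, no longer fit in one progression. The true difference is then exceptional, so the advice can name it. There are at most $n$ merges, and they divide the other examples into *phases*.

Within a phase, the ties for a given pair have the form $t=a(t)\cdot\omega$ for a single $\omega$, with $\|a(t)\|_\infty\le H$. Schedule a pivot whenever $a(t)$ lies outside the span of the vectors of the earlier ties for that pair. This happens at most $d$ times per pair and phase. Every other tie satisfies $t=a(t)\cdot\omega'$ for any solution $\omega'$ of the equations already recorded. It therefore lies in an open progression.

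Each open progression has a true point too. Take the true $c_j$ and put $\mu_{jl}=\alpha_j^{\omega_l}$, $\mu'_{jl}=\alpha_j^{-\omega_l}$, defining these powers through one fixed root of $\alpha_j$. At this point, $\Pi_t=\sigma_t$.

Now consider an error at an example that is neither a merge nor a pivot. If $t$ lies in an open progression, the true point of that progression satisfies the equation of the cut. Otherwise the example is not a tie, so $G_{b_0}(\theta)=0$. In both cases the advice can keep a component containing the true point. The point chosen by the strategy violates the equation, so the dimension drops.

There are at most $n+1$ phases, each with at most $d$ cuts of $V$. There are $O(n^4)$ progressions, each with at most $n+2nd$ cuts. Adding the merges and pivots gives $O(n^6)$ errors. ∎

## 4 Complexity

It remains to count the strategies. We need bounds on the number of components and of exceptional numbers that do not depend on the indices $t$.

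### 4.1 Solutions Near the Identity

In this subsection the unknowns are $x_1,\dots,x_N$. Fix $J\subseteq\{1,\dots,N\}$ and put $z_j=x_j-1$ for $j\in J$. A *monomial equation* has the form $g=c$, where $g=\prod_{j\in J}x_j^{a_j}$ with arbitrary integer exponents. A solution is *nondegenerate* if the Jacobian determinant is nonzero there.

**Theorem 5.** *Let $p>8NK$. Consider $N$ equations over a ground field, each either monomial or polynomial of degree at most $2$. At most $K$ nondegenerate solutions satisfy $v(z_j)\ge1$ for all $j\in J$.*

As in Khovanskii's method, we remove one monomial equation at a time. In place of Rolle's theorem we use a bound on slopes, which we prove in the same induction.

For $0\le i\le2N$, put

$$\Delta_i=2N^{2N-i},\qquad\rho_i=\frac{i+1}{2N+1},\qquad U_i=\{v(z_j)\ge\rho_i\text{ for all }j\in J\}.$$

An *$(r,\Delta)$-system* has $r$ monomial equations, and its other equations are polynomial of degree at most $\Delta$. An *$(r,\Delta)$-curve* is an irreducible component of the solutions of such a system of $N-1$ equations, on which the Jacobian generically has rank $N-1$. We work on its smooth projective model.

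We prove the following statements over all ground fields, in the order $\mathrm C_0,\mathrm S_0,\mathrm C_1,\mathrm S_1,\dots,\mathrm C_N$. The last one implies the theorem.

- **$\mathrm C_r$.** An $(r,\Delta_{2r})$-system of $N$ equations has at most $K_r=L(3NL)^r$ nondegenerate solutions in $U_{2r}$.
- **$\mathrm S_r$.** Let $\eta\in U_{2r+1}$ be a Berkovich point of an $(r,\Delta_{2r+1})$-curve, with $s=v(z_j)(\eta)$ finite and outside $v(F)$. Let $P$ be a polynomial of degree at most $\Delta_{2r+1}$, nonzero on the curve. If $v(P)(\eta)\in\lambda s+v(F)$ with $\lambda\in\mathbb Q$, then $|\lambda|\le L$.

In $\mathrm S_r$ the point has type 3, and $\lambda$ is the ratio of the slopes of $v(P)$ and $v(z_j)$ there.

We form Jacobians using $x_j\partial/\partial x_j$ for $j\in J$ and $\partial/\partial x_j$ otherwise, and we differentiate monomials logarithmically. The row of a monomial is then constant, whatever its exponents. Write $\operatorname{Jac}(f)$ for the determinant obtained by adding the row of $f$ to $N-1$ equations. Define $\operatorname{Jac}(f,f')$ similarly for $N-2$ equations. On a curve where $z_j$ is nonconstant,

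$$R_j:=\frac{dg}{g\,dz_j}=\frac{\operatorname{Jac}(\log g)}{\operatorname{Jac}(z_j)}.\tag{4}$$

If the polynomial equations have degree at most $\Delta$, both determinants have degree at most $N\Delta$.

**Lemma 6.** *Assume $\mathrm C_r$. Let $f$ be a quotient of polynomials of degree at most $\Delta_{2r}$. Take finitely many type 2 points of $U_{2r}$, on the curves of one $(r,\Delta_{2r})$-system, at which $v(f)$ has the same finite value. Then the degrees of $\tilde f$ at these points sum to at most $K_r$. In particular, the slopes of $v(f)$ there have absolute value at most $K_r<p$.*

*Proof.* Choose $c$ with that valuation and with general rescaled residue. The zeros of $\tilde f-\tilde c$ correspond to disjoint open discs, on which every $v(z_j)$ is constant and $f$ has no pole. Together these discs contain $\sum\deg\tilde f$ zeros of $f-c$. Write $f=f_1/f_2$. For all but finitely many $c$, these zeros are distinct nondegenerate solutions of the system extended by $f_1=cf_2$. ∎

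**Lemma 7.** *Assume $\mathrm C_r$. Let $g$ be a monomial that is nonconstant on an $(r,\Delta_{2r+1})$-curve, and let $a\in F$. At each type 2 point of $U_{2r+1}$, every slope of $v(g-a)$ is greater than $-p$.*

*Proof.* Suppose some slope is at most $-p$. Start in that direction and keep following negative slopes of $v(g-a)$. Choose a nonconstant $z_j$, and consider the continuous functions

$$\varrho=\sup_{b\in F}v(z_j-b),\qquad\psi=v(R_j)+\varrho-v(g-a)$$

along the path. The function $\psi$ is a version of the different function of Cohen, Temkin and Trushin (2016).

On a short segment inside $U_{2r}$, write $z_j=b_0+b_1u^i+\cdots$, where $b_1u^i$ is the dominant nonconstant term. Lemma 6, applied to $z_j-b_0$, gives $0<|i|\le K$. Hence $\varrho=v(u\,dz_j/du)$, and its slope is $i$. Since $v(g)=0$, we obtain

$$\psi=v(u\,dg/du)-v(g-a).$$

If $v(g-a)$ has slope $-m$, differentiating its Laurent series shows that $0\le\psi\le v(m)$. Lemma 6, applied to $R_j$, shows that $\psi$ has slope at least $m-2K$.

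Initially $m\ge p$, so $\psi$ becomes positive. Whenever $\psi>0$, the integer $m$ is divisible by $p^{\lceil\psi\rceil}$. So $\psi$ keeps increasing, at rate at least $p^{\lceil\psi\rceil}/2$. Until the path leaves $U_{2r}$, its length is therefore at most $\sum_{i\ge1}2p^{-i}=2/(p-1)$.

Over this length, each $v(z_i)$ changes by at most $2K/(p-1)<1/(2N+1)$. So the path never leaves $U_{2r}$ and has finite length, contradicting (F4). ∎

*Proof of Theorem 5.* Statement $\mathrm C_0$ is Bézout's theorem, since $L=\Delta_0^N$. Statement $\mathrm S_0$ follows from Lemma 6.

**From $\mathrm C_r$ and $\mathrm S_r$ to $\mathrm C_{r+1}$.** Remove a monomial equation $g=c$. The nondegenerate solutions are zeros of $g-c$ on those curves of the remaining system where $g$ is nonconstant. The part of these curves in $U_{2r+2}$ is affinoid, so we count zeros by outward slopes.

In each outward direction, some $v(z_j)$ starts at $\rho_{2r+2}$ and has slope $-i<0$. Suppose that $v(g-c)$ has slope $-m<0$ there. Lemmas 6 and 7 give $i,m<p$. On a short segment in this direction, $u\,d/du$ therefore preserves the valuations of $z_j$ and $g-c$. Hence $v(g-c)=v(z_jR_j)$ on the segment.

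Applying $\mathrm S_r$ to the two determinants in (4) gives $m\le(1+2L)i$. For each $j$, the numbers $i$ sum to at most $K_r$, by Lemma 6. So there are at most $3NLK_r=K_{r+1}$ zeros.

**From the preceding statements to $\mathrm S_r$, for $r\ge1$.** Write $z=z_j$. Let $E_1$ be the completed residue field of $\eta$, let $E$ be its completed algebraic closure, and let $\xi\in E_1^N$ be the corresponding point.

Replace one monomial equation $g=c$ by $z=z(\xi)$. This gives an $(r-1,\Delta_{2r+1})$-curve $X$ over $E$, smooth at $\xi$, on which $g$ is nonconstant. Let $\Omega$ be the connected component of $\{v(P)=v(P(\xi))\}\subseteq X^{\rm an}$ that contains $\xi$.

It suffices to find the following.

> $(*)$ A type 2 point $\eta'\in\Omega\cap U_{2r}$ and a quotient $f=f_1/f_2$ of polynomials over $F$ of degree at most $\Delta_{2r}$, such that $v(f)(\eta')\in v(F)$ and $\tilde f$ is nonconstant at $\eta'$.

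Indeed, put $\gamma=f(\eta')$. The completed algebraic closure $F'$ of $F(\gamma)$ has value group $v(F)$, because a rescaling of $\gamma$ has transcendental residue. In the original system, replace $g=c$ by $f_1=\gamma f_2$. The coordinates of $\eta'$ solve this system over $F'$. Its Jacobian has full rank there, since $f$ is nonconstant on $X$ and $\eta'$ lies over the generic point of $X$. The valuations of $z$ and $P$ are unchanged, so $\mathrm S_{r-1}$ over $F'$ gives $|\lambda|\le L$.

To establish $(*)$, we distinguish three cases.

*Case 1: $\Omega\not\subseteq U_{2r}$.* Follow a path in $\Omega$ from $\xi$ until some $v(z_i)$ first reaches $\rho_{2r}$, and take $f=z_i$. This includes the case where $P$ is constant on $X$.

From now on, $\Omega\subseteq U_{2r}$. Using the $N-2$ equations other than $g=c$, define

$$M=\operatorname{Jac}(z,P),\qquad A=\frac{z\operatorname{Jac}(\log g,P)}M,\qquad B=\frac{P\operatorname{Jac}(z,\log g)}M.$$

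Both $M$ and $B$ are nonzero on $X$. Each of $M$, $B$ and $A/B$ is a quotient of polynomials of degree at most $\Delta_{2r}$.

*Case 2: $\Omega$ contains a pole of a coordinate, or a zero of $M$ or $B$.* Take that function as $f$. On a small disc around the point, $v(f)$ passes through a rational value with nonzero slope. This gives $(*)$.

*Case 3: neither of the above.* Now $P$ makes $\Omega$ a finite étale cover of a circle. Its degree $e$ is less than $p$, by Lemma 6. By (F5), $\Omega$ is a circle $\{v(u)=0\}$, where $u^e=P/P(\xi)$ and $u(\xi)=1$. Both $\Omega$ and $u$ are defined over $E_1$, because $\xi$ is. Write

$$g-c=\sum_{i\in\mathbb Z}a_iu^i,\qquad a_i\in E_1.$$

The derivation $\partial_P=e^{-1}u\,d/du$ fixes $P$ and kills $z$, so Cramer's rule gives $\partial_Pg=gB$. This function has no zeros on $\Omega$, so its series has a unique dominant term. By Lemma 7 with $a=c+a_0$, the dominant terms of $\sum_{i\neq0}a_iu^i$ have $|i|<p$. They therefore remain dominant after differentiation, and so there is only one, say $a_mu^m$. Evaluating at $\xi$ gives $a_0/a_m\equiv-1$ modulo the maximal ideal, and $v(a_0)=v(B(\xi))$.

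By Lemma 6, the slope of $v(z)$ at $\eta$ is prime to $p$. So $E_1$ consists of convergent Laurent series over $F$ in a root of $z$ of order prime to $p$. The derivation $\partial_z=z\,d/dz$ of $E_1$ consequently never lowers valuations. It also satisfies $\partial_za_0/a_0\equiv\lambda_0$, where $v(a_0)\in\lambda_0s+v(F)$. The number $\lambda_0$ is the ratio of the slopes of $v(B)$ and $v(z)$ on the original curve. By Lemma 6, it is either zero or a $p$-adic unit.

Let $\eta'$ be the Gauss point of $\Omega$. If $\lambda_0=0$, then $f=B$ satisfies $(*)$, since its reduction is a nonzero multiple of $\tilde u^m$.

Otherwise, extend $\partial_z$ to Laurent series in $u$ by requiring $\partial_zP=0$. Then $\partial_zu/u=-\partial_z(P(\xi))/(eP(\xi))$ is an integral element of $E_1$, and Cramer's rule gives $\partial_zg=gA$. Modulo the maximal ideal,

$$\partial_zg/a_m\equiv-\lambda_0+bu^m,\qquad\partial_Pg/a_m\equiv(m/e)u^m,$$

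for some integral $b$. So $f=A/B$ has valuation $0$ and nonconstant reduction at $\eta'$. This proves $(*)$ and completes the induction. ∎

We return to the notation $\theta=(x,c)\in\mathbb A^d$.

**Corollary 8.** *Let $l\le d+1$. Over any ground field, a system of $dl$ equations $f(\theta^a)=g(\theta^b)$ in $\theta^1,\dots,\theta^l$, with all $f,g$ basic, has at most $K$ isolated solutions in $U^l$.*

*Proof.* By (F1), changing the constant terms gives at least as many nondegenerate solutions. Introduce a variable and a monomial equation for each power $x_j^t$ that occurs. Let $J$ index these variables and the $x_j$. The original equations become quadratic. There are at most $dl(1+2n)\le N$ variables, so after padding we can apply Theorem 5. ∎

### 4.2 Components

**Proposition 9.** *At each cut of $V$, at most $K$ components meet $U$.*

*Proof.* Call an irreducible variety of dimension $e$ *thin* if, over every ground field, any $e$ basic equations have at most $K$ isolated solutions on its intersection with $U$. By Corollary 8, $\mathbb A^d$ is thin.

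Let $V$ be thin of dimension $e$, and let $G$ be basic and not identically zero on $V$. We claim that each component $V'$ of $V\cap\{G=0\}$ is thin. By (F1), the isolated solutions of $e-1$ basic equations on $V'\cap U$ can be moved off the other components by changing constant terms. They then become isolated solutions of $e$ basic equations on $V$. This proves the claim, so every variety $V$ held by a strategy is thin.

Now consider the components that meet $U$. Substitute $x_j=1+px_j'$ and rescale the $c_j$, so that each of these components has an integral point. Choose $e-1$ linear forms whose reductions give a dominant map on the reduction of each component. By (F2), each component has a generic point in $U$ at which the forms equal $\tau_1,\dots,\tau_{e-1}$. These points are distinct isolated solutions on $V$ of one system of $e$ basic equations. So there are at most $K$ of them. ∎

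### 4.3 Exceptional Numbers

**Proposition 10.** *A list of at most $D$ triples has at most $(DK)^{O(n^2)}$ exceptional numbers.*

*Proof.* Let $\theta$ witness that $\kappa$ is exceptional, and let $T$ be the set of $i$ satisfying (3). After a small perturbation that preserves (3) for $i\in T$, all $x_j-1$ and $c_j$ are nonzero at $\theta$.

Let $\varphi=(\varphi_1,\dots,\varphi_M)$ list the functions $x_j-1$ and $c_j$, and the functions $f_i,g_i$ for $i\in T$. It embeds the locus where none of them vanishes as a closed irreducible variety $Y\subseteq\mathbb G_m^M$ of dimension $d$. Put $w=v(\varphi(\theta))$. Choose a maximal cell of $\operatorname{Trop}Y$ containing $w$, and let $\mathcal L$ be its direction space.

*Step 1: the cell has bounded slopes.* Write a basis of $\mathcal L\cap\mathbb Z^M$ as the columns of a matrix. We claim that every $d\times d$ minor has absolute value at most $K$.

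Take a nonzero minor, on a set of rows $I$. Its absolute value is the index of $\mathbb Z^I$ in $\mathbb Z^M/(\mathcal L^\perp\cap\mathbb Z^M)$. Choose $w'$ in the cell, close to $w$, whose coordinates in $I$ are $\mathbb Q$-linearly independent modulo $\mathbb Q$. By (F3), $w'=v(\varphi(\theta'))$ for a point $\theta'\in U$ over a valued extension.

The field $E=\mathbb C_p(\varphi_I(\theta'))$ has transcendence degree $d$ and value group $\mathbb Q+\sum_{h\in I}\mathbb Zw'_h$. The map $\mathbb Z^M\to\mathbb R/\mathbb Q$ given by $w'$ has kernel $\mathcal L^\perp\cap\mathbb Z^M$. So the ramification index of $\mathbb C_p(\theta')/E$ is at least the absolute value of the minor.

The point $\theta'$ therefore has at least that many conjugates over the completion of $E$. They all lie in $U$ and solve $\varphi_I=\varphi_I(\theta')$. They are isolated solutions, being generic over $\mathbb C_p$. Corollary 8 proves the claim.

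*Step 2: a formula for $\kappa$.* Fix a nonzero minor $\Delta$, on rows $I$. By Cramer's rule and Step 1, there are $a_i\in\mathbb Z^d$ with $\|a_i\|_\infty\le2K=H$ such that

$$q_{f_i}-q_{g_i}=a_i\cdot(q_I/\Delta)\qquad(q\in\mathcal L,\ i\in T).$$

The system $a_i\cdot\omega=t_i$, for $i\in T$, is inconsistent, because these $t_i$ lie in no progression. Hence there are integers $m_i$ with $\sum m_ia_i=0$ and $\sum m_it_i\ne0$. By Cramer's rule, we can take at most $d+1$ of them nonzero, with $|m_i|\le d!H^d$. For every $w^*\in w+\mathcal L$, equation (3) now gives

$$\kappa=\frac{\sum_im_i\,(w^*_{f_i}-w^*_{g_i})}{\sum_im_it_i}.\tag{5}$$

There are $(DK)^{O(n^2)}$ choices of $(m_i)$. It remains to find a suitable $w^*$ from a short list.

*Step 3: moving to a rigid point.* For rational $y\in\operatorname{Trop}Y$, let $\Lambda(y)$ be the intersection of the direction spaces of the maximal cells containing $y$. Near $y$, the set $\operatorname{Trop}Y$ is invariant under small translations in $\Lambda(y)$. To see this, multiply $Y_y$ by the subtorus corresponding to $\Lambda(y)$. The result has dimension $d$, by (F3), so the subtorus preserves each component of $Y_y$. Hence $\Lambda(y)$ preserves the star at $y$. In particular, $\Lambda$ is constant near $y$ along $y+\Lambda(y)$.

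Put

$$\Lambda^0(y)=\{q\in\Lambda(y):q_h=0\text{ whenever }y_h=1\}.$$

Start at $y=w$. If $\Lambda^0(y)$ contains a nonzero rational vector $q$, choose its sign so that some coordinate moves towards $1$. Move in direction $q$ until $\Lambda$ changes or a further coordinate reaches $1$.

By local invariance, the motion stays in $\operatorname{Trop}Y$, and it ends at a rational point $y'$. Since cells are closed, $\Lambda(y')\subseteq\Lambda(y)$. If this inclusion is strict, then $q\notin\Lambda(y')$, by local invariance at $y'$. So in either case $\Lambda^0(y')\subsetneq\Lambda^0(y)$.

Repeating this, we reach a point $w^*$ with $\Lambda^0(w^*)=0$. All moves lie in $\Lambda(w)\subseteq\mathcal L$, so $w^*\in w+\mathcal L$. The coordinates belonging to $x_j-1$ remain at least $1$.

*Step 4: counting rigid points.* We use ratios of several points of $Y$, as in the difference map of Zhang (1998). Choose $l\le d+1$ maximal cells at $w^*$ whose direction spaces intersect in $\Lambda(w^*)$. On the product of these spaces, consider the linear forms

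$$q^a_h-q^1_h\quad(2\le a\le l,\ h\le M),\qquad q^1_h\quad(w^*_h=1).$$

They have no nonzero common zero, so some $dl$ of them are independent. By (F3), the corresponding monomial map is dominant on $Y_{w^*}^l$.

Apply (F2) to $(p^{-w^*}Y)^l$. We obtain points $\theta^1,\dots,\theta^l\in U(F_*)$ with $v(\varphi(\theta^a))=w^*$. They form an isolated solution of $dl$ equations, the $s$th of which has one of the forms

$$\varphi_h(\theta^a)=\tau_s\varphi_h(\theta^1),\qquad\varphi_h(\theta^1)=p\tau_s.$$

Each $\varphi_h$ is one of at most $d+2D$ functions that are fixed independently of $\theta$ and $T$. So there are $(nD)^{O(n^2)}$ such systems. By Corollary 8, each has at most $K$ isolated solutions in $U^l$. Finally, $\theta^1$ and $(m_i)$ determine $\kappa$ through (5). ∎

### 4.4 The Number of Counterexamples

*Proof of Theorem 1.* Bézout's theorem bounds the number of components at a cut in a progression by $(1+dH)^{n+2nd}$. Together with Propositions 9 and 10, this gives the following lengths for the advice.

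| Item | Occurrences | Bits for each |
|---|---|---|
| $h_j$ and $\beta_j$ | $n$ | $O(n\delta\log p)$ |
| Merge | at most $n$ | $O(n^2\log(DK))$ |
| Pivot | $O(n^4)$ | $O(\log D+n\log K)$ |
| Cut of $V$ | $O(n^2)$ | $O(\log K)$ |
| Cut in a progression | $O(n^6)$ | $O(n^2\log K)$ |

The number $S$ of strategies therefore satisfies $\log S=O(n^{17}\log n+n^4\log D)$.

At a counterexample, the correct value has at most half of the total weight. So the total weight is multiplied by at most $3/4$. After $D$ counterexamples, Proposition 4 would give

$$2^{-O(n^6)}\le(3/4)^DS.$$

This fails for a suitable $D=O(n^{17}\log n)$. With that horizon, Algorithm 1 stops before receiving $D$ counterexamples. If $n$ is unknown, we try $n=2,4,8,\dots$, restarting whenever the horizon is reached. This changes the bound by a constant factor.

For $k=\mathbb Q$, all varieties are defined over $\bar{\mathbb Q}$, where components and points can be computed. The projection can be taken to be the normalised trace. Meeting $U$ and being exceptional are first-order conditions in algebraically closed valued fields. Effective quantifier elimination for these fields (Robinson, 1956) decides the first and lists the finitely many solutions of the second. So every strategy, and hence the vote at any given index, is computable. ∎

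Both the choice of field and the single letter matter.

**Proposition 11.** *No finite number of equivalence queries suffices, without membership queries, to learn all cSFGs over $\mathbb R$ with two registers. The same holds for two-state weighted automata over $\mathbb Q$ on two letters.*

*Proof.* Fix $D$. For the first claim, put $y_0=0$. Given $y_{i-1}\in(-1,1)$, the equation $2y_i^2-1=y_{i-1}$ has two distinct solutions in $(-1,1)$. In round $i$, the adversary returns $(2^{D-i},y_i)$, choosing a solution that differs from the hypothesis. All $D$ answers agree with the stream $\cos(t\phi)$, where $\cos\phi=y_D$. This stream satisfies a recurrence of order two.

For the second claim, start from $0$, let one letter multiply by $\alpha$, and let the other add $1$. This is a two-state automaton, and its words compute all polynomials in $\alpha$ with coefficients in $\mathbb N$. Let $Z$ be a set of $2^D$ negative integers. Some integer polynomial of degree less than $|Z|$ is zero on one half of $Z$ and a nonzero constant on the other. Adding a large multiple of $\prod_{\alpha\in Z}(X-\alpha)$ makes its coefficients nonnegative. The adversary returns the corresponding word, with whichever of the two values differs from the hypothesis, and continues with the matching half of $Z$. ∎

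## 5 Concluding Remarks

Over a finitely generated field of characteristic zero, polynomially many counterexamples identify a closed signal flow graph, however late they occur and however large its multipliers are. At least $n$ are needed, since the first $n$ outputs are arbitrary. We have not optimised the exponent, and the true order of growth remains open.

Our learner is not efficient. Over $\mathbb Q$ it can evaluate its hypotheses, but our way of writing them as graphs requires the zero sets of linear recurrences. An algorithm for that problem has recently been announced (arXiv:2612.20482), and none of our results depends on it. We do not know whether a polynomial number of counterexamples can be achieved efficiently, or with hypotheses of polynomial size. Another natural question is whether Theorem 1 extends to weighted automata with commuting transition matrices, to which the construction in Proposition 11 does not apply.
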